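# The Price of Spare Capacity in Random-Order Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online capacitated clustering, each arriving point must at once become a center or be assigned permanently to a center that has room. Gupta et al. start their algorithm by opening about $k\log k$ points, the number that the coupon collector problem suggests for random arrivals. We ask how many centers a constant approximation really needs in random order, and how the capacity changes this number. Let $u=k-n/\gamma$ be the spare capacity, measured in centers, when $k$ centers of capacity $\gamma$ serve $n$ points. With no spare capacity, $\Theta(k)$ centers are necessary and sufficient for the entire stream. For $u\ge1$ and $n\ge k^{1+\varepsilon}$, the answer is $\Theta(k+u\log n/\log\log(u+15))$. The bounds hold for $k$-median and $k$-means in any Euclidean dimension, with constant success probability and no assumption on the aspect ratio. The double logarithm comes from the problem of estimating unseen species.

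**Keywords:** Capacitated Clustering, Online Algorithm, Random Order, Coupon Collector Problem, Unseen Species

## 1 Introduction

Clustering is often used to divide work, and cluster sizes then matter as much as distances. Consider a firm that attaches each new client permanently to a service desk. A desk handles at most $\gamma$ clients. If a client resembles nobody seen before, the firm can open a new desk or accept a poor match. It wants to open few desks while paying little more than the best plan with $k$ desks.

Gupta, Jain, Krishnan, Ghalme and Hemachandra [7] studied this problem with $\gamma=\alpha n/k$. Here $\alpha=1$ forces equal clusters and $\alpha=k$ imposes no constraint. Their algorithm COCA first opens $k\log k$ points, the expected waiting time for random arrivals to reach all of $k$ equal clusters. It then continues to open centers, in a number that depends on the aspect ratio of the data.

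This raises a question. *Under random arrivals, is the coupon collector number the true price of balanced clusters, and what does the price become as the capacity is relaxed?* The answer depends on the **slack**
$$u=k-n/\gamma=k(1-1/\alpha).$$

**Theorem 1.** *Fix $p\ge 1$ and $\varepsilon>0$. Let the points arrive in random order, with $n$ known, and let the cost be the sum of $p$-th powers of distances. The worst-case expected number of centers necessary and sufficient for a constant approximation with probability $0.9$ is*
$$\Theta(k)\quad\text{if } u\le \tfrac12,\qquad\qquad \Theta\Big(k+\frac{u\log n}{\log\log (u+15)}\Big)\quad\text{if } u\ge1\text{ and } n\ge k^{1+\varepsilon}.$$

The capacities force all but $2u$ optimal clusters to be large. A distant arrival may be the first member of one of the small ones. Refusing to open it is safe if many more than $u$ separate places lie at that distance, since the optimum cannot afford to cover them either. An algorithm need not have seen these places to know that they exist. Repetitions in a sample predict how many will appear in a sample about $\log u$ times longer. We therefore spend $O(u)$ centers each time the stream grows by a factor of about $\log u$.

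Our **contributions** are as follows.

1. For balanced capacities, we serve the whole stream with $O(k)$ centers, asymptotically fewer than COCA opens in its initialization alone.
2. We give an algorithm whose excess over $O(k)$ is governed by the slack. Without capacities it opens $O(k\log n/\log\log k)$ centers for large $k$, a bound that appears to be new even in that case.
3. We prove matching lower bounds on the real line, for every finite approximation ratio.
4. We show that these bounds are impossible in worst-case order, and also impossible for guarantees on the expected cost.

**Organization:** Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 give the algorithms. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

**Immediate assignment:** Meyerson [12] gave a constant-competitive algorithm for facility location in random order, where the price of a center is part of the input. Liberty et al. [10] adapted his sampling rule to $k$-means in arbitrary order, using $O(k\log n\log(n\delta))$ centers for aspect ratio $\delta$. Bhaskara and Ruwanpathirana [3] improved the approximation. Bhattacharjee et al. [4] avoid the dependence on $\delta$ by deleting centers.

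**Online clustering with capacities:** Gupta et al. [7] state a bound of $O(k\log k+\frac k\alpha\log n\log(n\delta))$ centers with a guarantee on the expected cost. We use their model of decisions but none of their theorems. Our bound increases with $\alpha$. Cohen [5] studies prescribed cluster sizes under stochastic arrivals, with delays and without centers.

**Assignment at the end:** In no-substitution clustering, centers are irrevocable but points are assigned in hindsight. For random order and constant $k\ge2$, Moshkovitz [13] showed that $\Theta(1)$ centers are needed when $n$ is known and $\Theta(\log n)$ when it is not. Hess et al. [8] obtained a constant approximation with $O(k\log^2k)$ centers for known $n$. We adopt the success probability $0.9$ from [13].

**Unseen species:** The Good–Toulmin estimator [6] predicts how many new species a further sample will contain. Orlitsky, Suresh and Wu [14], and concurrently Valiant and Valiant [16], extended its range to a logarithmic factor. We use the smoothed estimator of [14]. Our lower bound iterates, across many time scales, the moment-matching method used for support size [15, 17].

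**Other tools:** Algorithm 1 is related to successive sampling [11]. The levels in Algorithm 2 resemble cover trees [2], and its final stage is a truncated form of the sampling in $k$-means$\|$ [1].

## 3 Preliminaries

A multiset $X$ of $n$ points of $\mathbb R^h$ arrives in uniformly random order. The algorithm knows the integers $n$, $k\le n$ and $\gamma\in[n/k,n]$, so $0\le u\le k-1$. Each arrival is either opened, and serves itself, or assigned to an earlier center. We place no limit on time or memory.

**Definition 1** (Approximation). *An assignment $\phi$ costs $W=\sum_x d(x,\phi(x))^p$. Let $W^*$ be the least cost with $k$ centers of capacity $\gamma$, placed anywhere and possibly coinciding. An algorithm is an $A$-approximation if it always respects the capacity and $\Pr[W\le AW^*]\ge0.9$ for every $X$.*

Implied constants may depend on $p$. Those in bounds on the number of centers may also depend on $\varepsilon$.

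**Optimal clusters.** Fix nonempty optimal clusters $K_1,\dots,K_k$, with sizes $n_i$ and centers $o_i$. Define $R_i$ by $R_i^p=\frac2{n_i}\sum_{x\in K_i}d(x,o_i)^p$. The *core* $G_i$ consists of the points of $K_i$ within $R_i$ of $o_i$, so $|G_i|\ge n_i/2$. Put
$$\omega(x)=(d(x,o_i)+R_i)^p\quad(x\in K_i),\qquad V=\sum_x\omega(x)=O(W^*).$$
Each $x$ is within $\omega(x)^{1/p}$ of every core point of its cluster. If $V=0$, replace it in the analysis by a sufficiently small positive number. This is harmless because $W$ takes finitely many values.

Call $K_i$ *small* if $n_i<n/(2k)$, and *large* otherwise. The total unused capacity is $u\gamma$, and a small cluster leaves more than $\gamma/2$ unused. Hence there are at most $2u$ small clusters, holding at most $un/k$ points. There are none if $u\le1/2$.

**Enforcing capacities.** Our algorithms are described as rules for opening centers. Let $\operatorname{cost}(x)$ be the $p$-th power of the distance from $x$ to the nearest center just after its arrival is processed.

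**Claim 2.** *Any such rule can be completed online to a capacity-respecting algorithm with at most $2k$ extra centers in expectation. Conditional on the run of the rule, $\mathbb E W\le2^p\sum_x\operatorname{cost}(x)$.*

*Proof.* If $\gamma=1$, then $n=k$ and we open everything. Otherwise, call an unopened arrival a client of its nearest center $z$. Split the clients of $z$, in order, into batches of $\gamma-1$. The center $z$ serves the first batch. In each batch, choose a uniform position in advance. The client in that position is opened, and serves itself and the next batch. The rule ignores these extra centers.

Their expected number is at most $n/(\gamma-1)\le2k$. A client $x$ served by an extra center $y$ pays at most $2^{p-1}(d(x,z)^p+d(z,y)^p)$. Finally, for a full batch, $(\gamma-1)\mathbb E\,d(z,y)^p$ is the total cost of the batch from which $y$ was chosen. ∎

**Draws.** Give each point an independent Poisson clock of rate one, and call each ring a *draw*. Add one uniformly random draw at time $0$. The first draw of a point is its *arrival*, and only arrivals may be opened.

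The algorithm can simulate this process exactly. Having seen $j$ points, it waits an exponential time of rate $n$. It then repeats a uniformly chosen seen point with probability $j/n$, and otherwise reads the next point of the stream.

## 4 Balanced Online Clustering Algorithm (BOCA)

The coupon collector spends most of its time waiting for the last few clusters. BOCA waits just as long, but halves the number of points it opens in each round. For a large constant $C_1$, set
$$\ell=\frac{8k}n,\qquad J=\Big\lceil\log_2\frac k{u+1}\Big\rceil+4,\qquad q_j=\lceil C_1k2^{-j}\rceil .$$
Round $j$ is the time interval $[j\ell,(j+1)\ell)$. Let $P_j$ be the set of points drawn in rounds $0,\dots,j$.

> **Algorithm 1: BOCA**
>
> 1. Open every arrival in rounds $0$ and $1$.
> 2. For $j=2,\dots,J$:
>    - Let $r_j$ be the $q_j$-th largest value of $d(y,P_{j-2})$ over the draws $y$ of round $j-1$, or $0$ if there are fewer than $q_j$ draws.
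>    - Open each arrival $x$ of round $j$ with $d(x,P_{j-2})>r_j$.

### 4.1 Theoretical Results

**Theorem 3.** *BOCA opens $O(k)$ centers in expectation.*

*Proof.* The first two rounds contain $16k+1$ draws in expectation. For $j\ge2$, condition on $P_{j-2}$ and sort the draws of rounds $j-1$ and $j$ by decreasing distance from it, breaking ties at random. Independent fair coins determine the round of each draw. Every opened draw of round $j$ is preceded in this list by fewer than $q_j$ draws of round $j-1$. So round $j$ opens at most $q_j$ centers in expectation, and $\sum_jq_j=O(k)$. ∎

Let $j_i$ be the first round containing a draw from $G_i$, capped at $J$. Call $K_i$ *loose* if $j_i=J$. For $x\in K_i$ put $b(x)=\omega(x)+2^{j_i}V/n$.

**Lemma 4.** *The following event $\mathcal E$ is determined by rounds $0,\dots,J-1$ and has probability at least $0.97$:*

1. *$r_j^p\le2^jV/n$ for all $j$;*
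2. *$\sum_xb(x)=O(V)$;*
3. *no cluster is loose if $u\le1/2$, and at most $3u$ are loose if $u\ge1$.*

*Proof.* A large cluster has at least $n/(4k)$ core points, so $\Pr[j_i\ge j]\le e^{-2j}$. Also $16k/(u+1)\le2^J\le32k/(u+1)$.

For part 1, a draw $y\in K_i$ of round $j-1$ with $d(y,P_{j-2})^p>2^jV/n$ has either $j_i\ge j-1$ or $\omega(y)>2^jV/n$. It suffices that each kind has fewer than $q_j/2$ draws.

The first kind has expected number at most $8u+8ke^{-2(j-1)}$. Markov's inequality, summed over $j\le J$, gives failure probability $O(1/C_1)$. The number of the second kind is Poisson with mean at most $8k2^{-j}\le q_j/4$. Chebyshev's inequality gives failure probability at most $\sum_j4/q_j=O(1/C_1)$.

Part 2 follows from Markov's inequality and
$$\mathbb E\sum_in_i2^{j_i}\le \frac{un}k2^J+n\sum_{j\ge0}2^je^{-2j}=O(n).$$

For part 3, the expected number of large loose clusters is at most $ke^{-2J}\le(u+1)/1000$. With probability at least $0.99$ there are fewer than $(u+1)/2$. Adding the small clusters gives the claim. ∎

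Let $s_j=r_2+\dots+r_j$, with $s_0=s_1=0$. An unopened arrival of round $j$ is within $r_j$ of a draw from an earlier round. By induction,
$$\text{each draw of round } j\le J\text{ is, once processed, within } s_j\text{ of a center.}\tag{1}$$

**Theorem 5.** *On $\mathcal E$, we have $\operatorname{cost}(x)=O(b(x))$ whenever $x$ arrives by round $J$ or its cluster is not loose. In the latter case, $x$ is within $O(b(x)^{1/p})$ of a center at the end of round $J-1$. In particular, BOCA is an $O(1)$-approximation when $u\le1/2$.*

*Proof.* On $\mathcal E$ we have $s_j^p=O(2^jV/n)$. Points of $K_i$ that arrive by round $j_i$ are covered by (1). If $K_i$ is not loose, a core point drawn in round $j_i$ is within $s_{j_i}$ of a center. From then on, every $x\in K_i$ is within $\omega(x)^{1/p}+s_{j_i}$ of a center. The last assertion follows from Lemma 4, Claim 2 and Markov's inequality. ∎

## 5 Slack-Aware Online Clustering Algorithm (SOCA)

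Now let $u\ge1$ and $n\ge k^{1+\varepsilon}$. The loose clusters may first appear at any time.

A Gaussian projection to $O(\log n)$ dimensions preserves the distances among any fixed $2n$ points within a factor $2$, with probability $0.99$ [9]. We apply one at the start, and measure all distances after it, including those defining $R_i$ and $V$. Thus $h=O(\log n)$. For large constants $C_2$ and $C_3$, set
$$m=C_2u,\quad T=\tfrac14\ln m\ge2,\quad \sigma=4h^{3/2},\quad L=\lceil\log_2(T\sigma^p)\rceil\ge3,\quad q=C_3mL.$$

**Epochs and blocks.** Write $P=P_{J-1}$. *Epoch* $0$ is round $J$. Epochs $t=1,2,\dots$ follow consecutively, and epoch $t$ has length $\ell_t=\ell T^t$.

For $0\le c\le L$, *block* $B_c$ consists of the arrivals at times $\tau$ with
$$2^{c-1-L}<1-e^{-\tau}\le2^{c-L}.$$
Since $2^L$ is polylogarithmic in $n$, round $J$ ends before $B_0$ begins once $n$ exceeds a constant. For smaller $n$ we open everything.

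**Levels.** Let $\lfloor z\rfloor_2$ be the largest integer power of two not exceeding $z$, with $\lfloor0\rfloor_2=0$. Points of $P$ have level $\infty$. A draw $x$ of epoch $t\ge1$ has level
$$\lambda(x)=\min\{\lfloor d(x,y)\rfloor_2:\ d(x,y)<\lambda(y)\},$$
where $y$ ranges over $P$ and the earlier draws of the same epoch. A repeated draw within an epoch has level $0$. For each power of two $r$, two properties hold.

- *Packing.* The draws of level at least $r$ are at distance at least $r$ from $P$ and from each other. This is immediate from the definition.
- *Covering.* Each draw is within $2r$ of $P$ or of a draw of level at least $r$ that is no later. Indeed, the minimizing $y$ has $d(x,y)\le2\lambda(x)$ and $\lambda(y)>\lambda(x)$. Follow these links until the level reaches $r$, and sum the geometric series.

**Crowded scales.** Fix an epoch $t\ge1$ and a power of two $r$. Take a grid of side $r/(2\sqrt h)$ with a uniform shift. For each cell $Q$, let $N_Q$ count the draws of epoch $t-1$ that lie in $Q$ at distance at least $r$ from $P$. Put
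$$Z=\sum_Qa(N_Q),\qquad a(j)=1-(-T)^j\Pr[\mathrm{Poisson}(1)\ge j].$$
Note that $a(0)=0$. Call $r$ *crowded* in epoch $t$ if $Z\ge20m$ for more than half of the shifts, by measure.

> **Algorithm 2: SOCA**
>
> **Stage 1.** Run BOCA.
>
> **Stage 2.** In every epoch $t\ge1$ that begins before $B_1$ ends, open each arrival whose level is positive and not crowded.
>
> **Stage 3.** For $c=2,\dots,L$, let $S_c$ be the centers opened before $B_{c-1}$ begins, and let $D_c(y)=d(y,S_c)^p$. When $x\in B_c$ arrives:
>
> - Find the least $f\ge0$ with $\sum_y\min\{1,D_c(y)/f\}\le q$. The sum runs over the points of $B_{c-1}\cup B_c$ seen so far, including $x$.
> - Open $x$ with probability $\min\{1,D_c(x)/f\}$.

Here $0/0=0$, and $z/0=\infty$ for $z>0$. Where the stages overlap, a point is opened if either stage opens it.

### 5.1 Theoretical Results

Given $P$ and the shift, the $N_Q$ are independent Poisson variables. Call their means $y_Q$, and put $\Phi=\sum_Q(1-e^{-(1+T)y_Q})$. The next lemma specializes the analysis of [14].

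**Lemma 6.** *We have $|\mathbb EZ-\Phi|\le0.37\,\Phi$. For every $\psi\ge\max\{\Phi,m\}$,*
$$\Pr\big[|Z-\mathbb EZ|\ge\psi/10\big]\le2e^{-\sqrt\psi/300}.$$

*Proof.* Let $Y$ be Poisson with mean $1$, and let $\chi(z)=\sum_{j\ge0}\frac{(-z)^j}{j!}\Pr[Y\ge j]$. Then $\chi(0)=1$ and
$$\chi(z)+\chi'(z)=e^{-1}\sum_{j\ge0}\frac{(-z)^j}{(j!)^2}.$$
The last sum is the Bessel function $J_0(2\sqrt z)$, whose absolute value is at most $1$ for $z\ge0$. Integrating gives $|\chi(z)-e^{-z}|\le e^{-1}(1-e^{-z})$. Since $\mathbb E\,a(N_Q)=1-e^{-y_Q}\chi(Ty_Q)$, the first claim follows.

Next, $|a(j)|\le1+\mathbb ET^Y\le e^T=m^{1/4}$. As $a(0)=0$, we get $\operatorname{Var}Z\le\sqrt m\,\Phi$. Bernstein's inequality gives the second claim. ∎

We also use the standard bound
$$\mathbb E\frac1{1+\mathrm{Bin}(N-1,\pi)}\le\frac1{N\pi}.\tag{2}$$

**Theorem 7.** *SOCA opens $O\big(k+u\log n/\log\log(u+15)\big)$ centers in expectation.*

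*Proof.* Stage 1 is covered by Theorem 3.

**Stage 2.** Fix $P$ and an epoch. Let $\nu(r)$ be the expected number of its draws of level at least $r$. By packing, these draws lie in distinct cells and at distance at least $r$ from $P$. Hence, for every shift,
$$\nu(r)\le\sum_Q(1-e^{-Ty_Q})\le\Phi .$$
Suppose $\nu(r)\ge50m$. Lemma 6 with $\psi=\Phi$ gives $\Pr[Z<20m]\le2e^{-\sqrt{\nu(r)}/300}$ for every shift. By Markov's inequality, $r$ is uncrowded with probability at most $4e^{-\sqrt{\nu(r)}/300}$.

Given $P$, crowdedness depends only on the preceding epoch, and levels only on the current one. The expected number of draws of level exactly $r$ is $\nu(r)-\nu(2r)$. So the expected number of openings in the epoch is at most
$$50m+\int_0^\infty4e^{-\sqrt v/300}\,dv=O(u).$$
There are $O(\log n/\log T)$ epochs.

**Stage 3.** Condition on the history before $B_{c-1}$ and on the set $B_{c-1}\cup B_c$. The order of this set is uniform and independent of $|B_{c-1}|$. The value $f$ is a symmetric function of the points seen from this set, so its $j$-th point is opened with probability at most $q/j$. By (2), block $c$ therefore opens at most
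$$q\,\mathbb E\frac{|B_c|}{|B_{c-1}|+1}\le2q$$
centers in expectation. The total is $O(qL)=O(u(\log\log n)^2)$, which is within the claimed bound. ∎

**Theorem 8.** *SOCA is an $O(1)$-approximation.*

*Proof.* Condition on rounds $0,\dots,J-1$, and assume $\mathcal E$. At most $m$ clusters are loose. For $t\ge1$, let $\rho_t$ be the least power of two with
$$\rho_t^p\ge2\sigma^p\ell_tV/m.$$
Set $\rho_0=0$ and $\eta=8e^{-\sqrt m/300}$. Note that $\rho_1+\dots+\rho_t=O(\rho_t)$.

**Step 1: A scale $r\ge\rho_t$ is crowded in epoch $t$ with probability at most $\eta$.**

Put a ball of radius $r/\sigma$ around the center of each loose cluster. Averaged over shifts, a ball meets at most $(1+1/h)^h\le e$ cells. So for at least three quarters of the shifts, the balls together meet at most $11m$ cells.

A point $x$ outside the balls with $d(x,P)\ge r$ has $\omega(x)\ge(r/\sigma)^p$. For a loose cluster this holds because $x$ is outside its ball. For any other cluster it holds because $P$ contains a core point. There are thus at most $m/(2\ell_t)$ such points, and each adds at most $(1+T)\ell_{t-1}\le2\ell_t$ to $\Phi$.

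Hence $\Phi\le12m$ for these shifts, and Lemma 6 with $\psi=12m$ gives $\Pr[Z\ge20m]\le\eta/4$. If $r$ is crowded, this event occurs on a set of such shifts of measure at least $1/4$. Markov's inequality completes the step.

**Step 2: Stage 2 rarely fails a point.**

Say that $x$ *fails* in an epoch $t$ of Stage 2 if it is drawn there and, just after its first such draw, has no center within $s_J+2(\rho_1+\dots+\rho_t)$. We prove by induction on $t$ that
$$\Pr[x\text{ fails in epoch }t]\le2\eta\ell_t.\tag{3}$$

Condition on the draws of epoch $t$, and suppose they include $x$. Covering gives a point $y$ within $2\rho_t$ of $x$ that lies in $P$ or is a draw of level at least $\rho_t$, no later than $x$. There are three cases.

- If $y\in P_J$, then (1) shows that $x$ does not fail.
- If $y$ was drawn in an epoch $1\le t'<t$, then $x$ can fail only if $y$ failed there.
- Otherwise this draw is the arrival of $y$, and $y$ is opened unless its level is crowded.

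The bad events depend only on earlier epochs, which are independent of epoch $t$. Those epochs end before $B_1$ does, so their total length is below $1/2$. The conditional failure probability is therefore at most $\eta+2\eta\sum_{t'<t}\ell_{t'}\le2\eta$. Since $x$ is drawn with probability at most $\ell_t$, this proves (3).

**Step 3: The cost through $B_1$.**

For a loose cluster, let $t_i\ge0$ be the first epoch containing a core draw, and put $z_t=n_i\ell_{t-1}$. Then $\Pr[t_i\ge t]\le e^{-z_t/2}$. By (3), the probability that some point of $K_i$ fails in an epoch $t\le t_i$ is at most
$$\sum_{t\ge1}\min\{e^{-z_t/2},\,2\eta Tz_t\}\le\sqrt{2\eta T}\sum_{t\ge1}\sqrt{z_te^{-z_t/2}}=O(\sqrt{\eta T}).$$
The last bound holds because $z_{t+1}\ge2z_t$. For $C_2$ large, with probability $0.99$ this happens for no loose cluster. Assume so.

Define $b'(x)=b(x)+\rho_{t_i}^p$ if $x\in K_i\setminus P$ and $K_i$ is loose, and $b'(x)=b(x)$ otherwise. The argument of Theorem 5 now gives two facts.

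- **(a)** Every $x$ arriving by the end of $B_1$ has $\operatorname{cost}(x)=O(b'(x))$.
- **(b)** If a core point of a loose $K_i$ arrives by the end of $B_1$, then from that moment every $x\in K_i\setminus P$ is within $O(b'(x)^{1/p})$ of a center.

Let $\theta_i$ be the waiting time from the start of epoch $0$ to the first core draw. Then $\mathbb E\theta_i\le2/n_i$ and $\rho_{t_i}^p=O(\sigma^pT\theta_iV/m)$. A point outside $P$ arrives by the end of $B_3$ with probability at most $2^{3-L}$. Conditioning on this event can only decrease $\mathbb E\theta_i$.

Over the points arriving by the end of $B_3$, the expected sum of $b'(x)-b(x)$ is therefore $O(2^{-L}\sigma^pTV)=O(V)$. With probability $0.99$,
$$\sum_{x\text{ arriving by the end of }B_3}b'(x)=O(V).\tag{4}$$
By (a), the cost through $B_1$ is $O(V)$.

**Step 4: The cost of the remaining blocks.**

For $c\ge2$, let $g_{i,c}=|G_i\cap B_{c-2}|$ and
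$$\kappa_c=\sum_{K_i\text{ loose}}\frac{|K_i\cap(B_{c-1}\cup B_c)|}{g_{i,c}+1}.$$
Points outside $P$ choose their blocks independently, and $B_{c-1}\cup B_c$ is six times as likely as $B_{c-2}$. The core of a loose cluster lies outside $P$. By (2), each summand has expectation at most $6n_i/|G_i|\le12$. So with probability $0.99$, every $\kappa_c$ is at most $1200mL$.

Fix all the clocks so that the events above hold. Expectations are now over the coins of Stage 3. Let $f_c$ be the value of $f$ for the complete set $B_{c-1}\cup B_c$, and put $f_0=f_1=0$. The value $f$ only increases during a block, so an unopened $x\in B_c$ has $D_c(x)\le f_c$. Hence
$$\sum_{x\in B_c}\operatorname{cost}(x)\le\sum_{x\in B_{c-1}\cup B_c}\min\{D_c(x),f_c\}=qf_c.\tag{5}$$
The equality is trivial if $f_c=0$, and otherwise follows from the minimality of $f_c$. We bound the middle sum cluster by cluster.

*Case 1: $K_i$ is not loose.* Theorem 5 gives $D_c(x)=O(b(x))$.

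*Case 2: $K_i$ is loose and $g_{i,c}=0$.* These clusters contribute at most $\kappa_cf_c$ in total.

*Case 3: $K_i$ is loose, $g_{i,c}\ge1$ and $c\le3$.* Fact (b) gives $D_c(x)=O(b'(x))$.

*Case 4: $K_i$ is loose, $g=g_{i,c}\ge1$ and $c\ge4$.* Condition on the coins tossed before $B_{c-2}$. This fixes $f_{c-2}$ and $\Delta=d(o_i,S_{c-2})^p$.

If $\Delta>(2R_i)^p$, each of the $g$ core points in $B_{c-2}$ has $D_{c-2}\ge\Delta/2^p$. Each is then opened independently with probability at least $z=\min\{1,\Delta/(2^pf_{c-2})\}$. Using $z(1-z)^g\le1/(g+1)$, we obtain for every value of $\Delta$ that
$$\mathbb E\,d(o_i,S_c)^p\le(2R_i)^p+\frac{2^pf_{c-2}}{g+1}.$$
Removing the conditioning gives $\mathbb ED_c(x)=O(\omega(x)+\mathbb Ef_{c-2}/(g+1))$.

Together, the four cases give
$$q\,\mathbb Ef_c\le U_c+O(\kappa_c)\,(\mathbb Ef_c+\mathbb Ef_{c-2}),$$
where $U_c$ collects the terms in $b$, $b'$ and $\omega$. By Lemma 4 and (4), $\sum_cU_c=O(V)$. For $C_3$ large, the coefficient $O(\kappa_c)$ is at most $q/4$. Summing over $c$ gives $\sum_cq\,\mathbb Ef_c=O(V)$.

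By (5), Claim 2 and Markov's inequality, $W=O(V)=O(W^*)$ with conditional probability $0.99$. The failure probabilities, including that of the projection, add up to at most $0.08$. ∎

## 6 Lower Bounds and Discussion

Every $A$-approximation opens at least $0.9k$ centers in expectation on some input. To see this, place between $1$ and $\gamma$ points at each of $k$ distinct locations, so that $W^*=0$. The following theorem completes the proof of Theorem 1.

**Theorem 9.** *Let $u\ge1$ and $n\ge k^{1+\varepsilon}$. For every finite $A$, even one depending on $n$ and $k$, every $A$-approximation opens $\Omega(u\log n/\log\log(u+15))$ centers in expectation on some $X\subset\mathbb R$.*

We generate streams from *sites*. A site has a position and a rate, and emits copies of its position at the times of a Poisson process of that rate. One site lies at $0$ and has rate $1$. Every other site has a *scale* $j\in\{1,\dots,N\}$ and an independent uniform position in $[M^j,2M^j]$, where $M$ is large.

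The stream consists of the first $n$ emissions. Given the sites, these are independent and identically distributed. Their order is therefore uniform given the multiset.

We construct one system $\mathcal I_0$ in which the algorithm repeatedly cannot rule out that only $u$ distant sites exist.

**Lemma 10.** *There is $\beta\ge2$ with $\beta=O(\log^3(u+2))$ for which the following holds. For every $N$ there are random site systems $\mathcal I_0,\dots,\mathcal I_N$, each of expected total rate $O(u)$, such that for $1\le i\le N$ and $\tau_i=\beta^i$:*

1. *In $\mathcal I_i$, with probability at least $0.98$, at most $u$ sites have scale at least $i$, and $\Omega(u)$ sites of scale $i$ emit by time $\tau_i$.*
2. *The emissions of $\mathcal I_i$ and $\mathcal I_0$ up to time $\tau_i$ have total variation distance at most $0.01$.*

*Proof.* If $u$ is below a large constant, take $\beta=10^4$. Give $\mathcal I_0$ one site of rate $10/\tau_j$ at each scale $j$, and obtain $\mathcal I_i$ by deleting the scales above $i$. The site of scale $i$ emits by $\tau_i$ with probability $1-e^{-10}$. Some deleted site does so with probability less than $0.01$.

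For larger $u$, put $v=u/200$.

**Hiding slow sites.** Let $F(y)=(e^{-y}y^s/s!)_{s\ge1}$. Differentiation acts on Poisson probabilities as a difference operator, so $\|F^{(r)}(y)\|_1\le2^r$. Choose $g=O(\log u)$ with $2^{g+1}/(g+1)!\le1/(100v)$.

Fix $\xi_0=0$, and choose $\xi_1,\dots,\xi_g\in[0,1]$ to maximize $\prod_{a<b}|\xi_a-\xi_b|$. By maximality, the Lagrange basis polynomials satisfy $|\Lambda_a|\le1$ on $[0,1]$ for $a\ge1$. A. A. Markov's inequality states that a polynomial of degree $g$ bounded by $1$ on $[0,1]$ has derivative bounded by $2g^2$ there. Since $\Lambda_a(0)=0$, with $\Gamma=2g^3$ we have for $y\in[0,1]$
$$\sum_{a\ge1}|\Lambda_a(y)|\le\Gamma y,\qquad \Big\|F(y)-\sum_{a\ge1}\Lambda_a(y)F(\xi_a)\Big\|_1\le\frac y{100v}.\tag{6}$$
The second bound is the Lagrange remainder formula, applied to the inner product of $F$ with an arbitrary sign vector.

Let $\mu$ be a finite measure on rates in $(0,1/\tau]$. Write $|\mu|$ for its mass and $\operatorname{rate}(\mu)=\int y\,d\mu$. Let $\mu^+$ and $\mu^-$ be the positive and negative parts of the measure that gives weight $\int\Lambda_a(\tau y)\,d\mu$ to the rate $\xi_a/\tau$, for each $a\ge1$. By (6),
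$$|\mu^+|+|\mu^-|\le\Gamma\tau\operatorname{rate}(\mu),\qquad\operatorname{rate}(\mu^\pm)\le\Gamma\operatorname{rate}(\mu),\tag{7}$$
$$\Big\|\int F(\tau y)\,d(\mu+\mu^-)-\int F(\tau y)\,d\mu^+\Big\|_1\le\frac{\tau\operatorname{rate}(\mu)}{100v}.\tag{8}$$
Thus many slow sites $\mu$, mixed with a few faster sites $\mu^-$, look like the few sites $\mu^+$ until time $\tau$.

**Hiding them at all earlier times.** Put $\beta=4(1+\Gamma)$. For each scale $j$, let $\mu_{j,j}$ have mass $v$ at the rate $1/\tau_j$. For $i=j-1,\dots,1$, apply the construction to $\mu_{j,i+1}$ with $\tau=\tau_i$. Call the results $\mu^\pm_{j,i}$, and set
$$\mu_{j,i}=\mu_{j,i+1}+\mu^-_{j,i}.$$
By (7) and induction, $\operatorname{rate}(\mu_{j,i})\le(1+\Gamma)^{j-i}v/\tau_j$. Hence
$$|\mu^+_{j,i}|+|\mu^-_{j,i}|\le\Gamma\tau_i\operatorname{rate}(\mu_{j,i+1})\le v4^{i-j}.\tag{9}$$

In $\mathcal I_0$, the sites of scale $j$ form a Poisson point process on rates with intensity $\mu_{j,1}$, independently across scales. In $\mathcal I_i$, for each $j>i$ we replace the part $\mu_{j,i}$ of this intensity by $\mu^+_{j,i}$. The new intensity is
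$$\mu^+_{j,i}+\sum_{i'<i}\mu^-_{j,i'}.$$
All expected total rates are $O(u)$, since $\operatorname{rate}(\mu_{j,1})\le v4^{-j}$ and $\operatorname{rate}(\mu^+_{j,i})\le v4^{i-j}$.

By (9), the expected number of sites in $\mathcal I_i$ is at most $4v/3$ at scale $i$ and at most $4v/9$ above it. By Markov's inequality, there are at most $u$ in all with probability $0.99$. The number of scale-$i$ sites that emit by $\tau_i$ is Poisson with mean at least $(1-1/e)v$. It is at least $v/2$ with probability $0.99$. This proves part 1.

For part 2, count the sites of each scale that emit exactly $s$ times by $\tau_i$, for each $s\ge1$. These counts are independent Poisson variables. Given them, the emissions have the same law in both systems. The total variation distance between two products of Poisson laws is at most the $\ell_1$ distance between their means. By (8) and (9), this is at most $\sum_{j>i}4^{i-j}/100<0.01$. ∎

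*Proof of Theorem 9.* For bounded $n$ the $\Omega(k)$ bound suffices. Otherwise, take $N$ maximal with $Cu\beta^N\le n$, for a large constant $C$. Since $n/u\ge n^{\varepsilon/(1+\varepsilon)}$, we have $N=\Omega(\log n/\log\log(u+15))$.

Consider $\mathcal I_i$. For $M$ large, with probability at least $0.96$ the following all hold:

- the event in part 1 of Lemma 10 occurs;
- there are at most $n$ emissions by time $\tau_i$;
- every site of scale $i$ is at distance at least $M^{i-1/2}$ from every other site.

Form one group from the points of each site of scale at least $i$, and one from all remaining points. These groups, at most $\lfloor u\rfloor+1$ in number, can be served separately by at most $\lceil n/\gamma\rceil+\lfloor u\rfloor\le k$ centers. Place the centers at the sites and at $0$. This gives $W^*\le n(2M^{i-1})^p$.

If the first emission of a scale-$i$ site is not opened, it costs at least $M^{(i-1/2)p}$. For $M$ large this exceeds $AW^*$. So with probability at least $0.86$, the algorithm opens $\Omega(u)$ centers of scale $i$ by time $\tau_i$.

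By part 2 of the lemma, the same happens in $\mathcal I_0$ with probability at least $0.85$. Summing over $i$, the algorithm opens $\Omega(uN)$ centers in expectation on $\mathcal I_0$, and hence on some fixed multiset. ∎

The last result explains the choice of model. It applies even when $u=0$.

**Proposition 11.** *Let $k\ge2$ and let $A$ be finite. In random order, an algorithm with $\mathbb EW\le AW^*$ for all $X$ opens $\Omega(k\log(n/k))$ centers in expectation on some input. An algorithm that is an $A$-approximation in every order opens $\Omega(n)$ centers in expectation on some stream.*

*Proof.* Use the points $M,M^2,\dots,M^n$. Consider a prefix of length $t\le n/2$ whose last point $M^j$ is among its $\lfloor k/2\rfloor$ largest.

Give each prefix point of value at least $M^j$ its own center, and put the other centers at $0$. These have room for the rest of the prefix. Fill vacancies with copies of the centers until there are $n$ points. The resulting input has $W^*\le nM^{(j-1)p}$, while not opening $M^j$ costs at least $(M^j-M^{j-1})^p$.

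On this input the prefix has probability at least $1/n!$. So for $M$ large, either guarantee forces $M^j$ to be opened with probability at least $1/2$ after this prefix. On the original points, random order gives at least $\frac12\sum_{t\le n/2}\min\{1,\lfloor k/2\rfloor/t\}$ centers in expectation. Increasing order gives $\Omega(n)$. ∎

## 7 Conclusion

In random order, the number of centers that online capacitated clustering needs is set by the spare capacity. Balanced clusters need only $\Theta(k)$ centers, fewer than the coupon collector number. Slack $u\ge1$ adds $\Theta(u\log n/\log\log(u+15))$ centers when $n\ge k^{1+\varepsilon}$.

We have not determined the answer for $1/2<u<1$, or for $u\ge1$ with $n=k^{1+o(1)}$. BOCA uses only the triangle inequality, whereas SOCA uses Euclidean grids. It is open whether the double-logarithmic saving is possible in every metric space, or with small memory.
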